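# Stabilizing Value Iteration without Detectability: Sharp Dwell Times in Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact value iteration, started from the cost of a stabilizing gain and applied to the plant while it runs, is analyzed for discrete-time linear-quadratic problems with no detectability assumption. Every gain that it produces is stabilizing and the accumulated cost is finite, yet the state can diverge. Holding each gain for $M$ steps stabilizes every stabilizable problem with $n$ states, from every stabilizing initial gain, if and only if $M\ge n-2$. For $M=1$, the sizes of the unobservable Jordan blocks on the unit circle guarantee stability if and only if they all lie in one of the sets $\{1,2\}$, $\{2,3,4\}$, $\{3,4,5\}$, $\{4,5,6\}$. Both results follow from a bound on the growth exponent of the state in terms of the zeros of Krawtchouk polynomials. The bound is attained, for some initial gain, whenever these blocks all have eigenvalue one.

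## I. Introduction

Value iteration (VI) can be run online, with each new policy replacing its predecessor in the feedback loop. Heydari [1] showed that VI keeps the plant stable during learning if it starts from the value function of an admissible policy, and named this scheme *stabilizing VI*. He distinguished the stability of each *fixed* policy from the stability of the *evolving* policy, which is the one the plant experiences. Both proofs use Assumption 2 of [1], which prevents a trajectory from hiding in the set where the utility vanishes.

Later analyses keep a hypothesis of this kind. In [2], the utility is positive definite, small approximation errors are allowed, and each policy may be held for any number of steps. The recent guarantees of [3] concern a fixed policy and assume that the utility detects the distance to the attractor. For linear plants, the evolving policy is the discrete-time form of forward-propagating Riccati control, analyzed in [4] in a setting where the limit gain is stabilizing. Ref. [5] treats time-varying plants under a stability condition on a dual system.

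For fixed gains in linear-quadratic problems, detectability is known to be dispensable. In the dual language of filtering, [6] derives the stability of fixed gains from the monotonicity of the Riccati sequence. Ref. [7] proves convergence to the *strong* solution, whose closed loop may have poles on the unit circle. This raises the question studied here: *when modes can hide from the cost, does the evolving policy still inherit the stability of its members?* We are not aware of an earlier answer. The situation is a common one. It arises in minimum-effort control of integrators and oscillators, and when a velocity is penalized but the position is not.

This study treats exact VI in linear-quadratic problems and makes three contributions.

First, the growth exponent of the state is bounded explicitly in terms of the hidden Jordan structure and the speed of learning. When the hidden modes on the unit circle are integrators, the bound is exact for the worst initial gain.

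Second, the least integer dwell time that works for all problems with $n$ states is shown to be $\max\{1,n-2\}$. Thus the scheme of [1], with one iteration per step, needs no detectability up to three states and can fail with four. Learning too fast is itself a cause of instability: five iterations per step destabilize a hidden double integrator.

Third, for one iteration per step, the sets of hidden block sizes that guarantee stability are determined completely. A single hidden chain of six integrators is stabilized from every admissible initial gain, although the limit gain does not stabilize it. A chain of seven has an unbounded trajectory for every admissible initial gain.

Section II formulates the problem, and Section III describes the iteration and its limit. Section IV derives the growth exponents, Section V converts them into stability criteria, and Section VI concludes.

## II. Problem Formulation

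Consider the plant and utility

$$x_{k+1}=Ax_k+Bu_k,\qquad U(x,u)=x^TQx+u^TRu, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $Q\succeq0$ and $R\succ0$. The cost is $\sum_kU(x_k,u_k)$. We write $|x|_P^2=x^*Px$.

**Definition 1.** A gain $K$, or the policy $u=-Kx$, is *admissible* if $A-BK$ has spectral radius less than one.

**Assumption 1.** An admissible gain exists.

This is the only standing assumption. A *problem* will mean data (1) satisfying it.

**Definition 2.** Let $\mathcal H$ be the largest $A$-invariant subspace of $\ker Q$ on which all eigenvalues of $A$ have modulus one. The complex Jordan blocks of $A|_{\mathcal H}$ are the *hidden chains*, and their eigenvalues are the *hidden eigenvalues*. The set of their lengths is denoted by $\mathcal D$.

Assumption 2 of [1] forces $\mathcal D=\emptyset$. Unobservable modes off the unit circle are also allowed here, and they will turn out to be harmless.

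## III. The VI-based Solution

Let $K_{-1}$ be admissible, with value function $V^0(x)=x^TP_0x$. Stabilizing VI generates

$$x^TP_{i+1}x=\min_u\big(U(x,u)+|Ax+Bu|_{P_i}^2\big). \tag{2}$$

The minimizer is $u=-K_ix$, where $K_i=(R+B^TP_iB)^{-1}B^TP_iA$. Put $A_i=A-BK_i$.

**Definition 3.** A schedule with *dwell time* $M>0$ is a nondecreasing sequence of nonnegative integers $i(k)=k/M+O(1)$. Its evolving policy gives the closed loop

$$x_{k+1}=A_{i(k)}x_k. \tag{3}$$

The evolving policy is *stabilizing* if every trajectory of (3), from every initial time, tends to zero.

Holding each policy for $M$ steps corresponds to $i(k)=\lfloor k/M\rfloor$. The scheme of [1] has $M=1$, and $M<1$ means more than one iteration per step on average. Throughout, $\nu=1/M$.

Since $A_i=(I+BR^{-1}B^TP_i)^{-1}A$, every trajectory extends back to time zero when $A$ is invertible.

The first lemma collects essentially known facts [1], [6], [7]. A proof is included to show that detectability is not used.

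**Lemma 1.** Every $K_i$ is admissible, and $P_i$ decreases to a limit $P_\infty$ that does not depend on $K_{-1}$. Let $K_\infty=\lim K_i$ and $F=A-BK_\infty$. Then $\mathbb R^n=\mathcal H\oplus\mathcal S$, where $F=A$ on $\mathcal H$, and $\mathcal S$ is the spectral subspace of $F$ for the open unit disk.

*Proof:* The gain $K_{-1}$ is a candidate in (2), so $P_1\preceq P_0$. The recursion preserves order, so $P_i$ decreases. Monotonicity and completion of the square give

$$\begin{aligned}P_i&\succeq Q+K_{i-1}^TRK_{i-1}+A_{i-1}^TP_iA_{i-1}\\&\succeq A_i^TP_iA_i+(K_{i-1}-K_i)^TR(K_{i-1}-K_i).\end{aligned}$$

If $A_ix=\lambda x$ with $|\lambda|\ge1$, it follows that $K_{i-1}x=K_ix$, so $A_{i-1}x=\lambda x$. By induction, every $K_i$ is admissible. Hence $F$ has spectral radius at most one.

With $\bar R=R+B^TP_\infty B$, the limit of (2) yields

$$U(x,u)+|Ax+Bu|^2_{P_\infty}=|x|^2_{P_\infty}+|u+K_\infty x|^2_{\bar R}. \tag{4}$$

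Summing (4) shows that $P_\infty$ lies below the value matrix of any admissible gain. It therefore lies below the limit obtained from that gain, and by symmetry the two limits are equal.

A finite sum of polynomials times unimodular exponentials can tend to zero only if it vanishes identically. We use this twice.

Let $x$ lie in the spectral subspace of $F$ for the unit circle. Summing (4) with $u=-K_\infty x$ gives $QF^kx\to0$ and $K_\infty F^kx\to0$. So $Q$ and $K_\infty$ vanish on that subspace, which is therefore contained in $\mathcal H$.

Conversely, let $x\in\mathcal H$. Summing (4) with $u=0$ along the backward orbit gives $K_\infty(A|_{\mathcal H})^{-k}x\to0$. Thus $K_\infty=0$ and $F=A$ on $\mathcal H$. ∎

If $\mathcal D=\emptyset$, then (3) has a stable limit matrix, and every schedule is stabilizing. From now on we consider $\mathcal D\ne\emptyset$. The telescoping argument of [1, Theorem 3] still gives $\sum_kU(x_k,u_k)\le V^0(x_0)$, but this no longer controls the state. What matters is the way in which $\Delta_i=P_i-P_\infty$ tends to zero.

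Use coordinates $x=(x^c,x^s)$ adapted to $\mathcal H\oplus\mathcal S$, complex if necessary, so that $F=\operatorname{diag}(F_c,F_s)$. Put $G=B\bar R^{-1}B^*$.

**Lemma 2.** One has $A_i=(I+G\Delta_i)^{-1}F$. Up to a remainder that is exponentially small in $i$, $\Delta_i=\operatorname{diag}(Y_i^{-1},0)$, where

$$Y_i=\sum_{j=1}^{i}F_c^{-j}G_{cc}(F_c^{-j})^*+F_c^{-i}Z_i(F_c^{-i})^* \tag{5}$$

and $Z_i$ is bounded. If $\Delta_0=\operatorname{diag}(Z^{-1},0)$, then $Z_i=Z$ and there is no remainder.

*Proof:* By (4), $\Delta_i$ is the value matrix of the $i$-step problem with dynamics $\xi^+=F\xi+Bv$, utility $|v|_{\bar R}^2$ and terminal weight $\Delta_0$. Solving this least-squares problem gives the formula for $A_i$, and

$$\Delta_i=(F^i)^*\Gamma_iF^i,\qquad \Gamma_i=\Delta_0(I+W_i\Delta_0)^{-1},\qquad W_i=\sum_{j=0}^{i-1}F^jG(F^j)^*.$$

The matrix $\Gamma_i$ is monotone in $\Delta_0$, and $0\preceq\Gamma_i\preceq\Delta_0$. Powers of $F_c$ grow at most polynomially, while powers of $F_s$ decay exponentially. So all blocks of $\Delta_i$ except the $cc$ block are exponentially small, and $W_i^{cs}$ is bounded.

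Summing (4) along the initial policy gives

$$|x|_{\Delta_0}^2=\sum_{k\ge0}|(K_\infty-K_{-1})A_{-1}^kx|_{\bar R}^2. \tag{6}$$

If this vanishes, then $F^kx=A_{-1}^kx\to0$, so $x\in\mathcal S$. Hence $\delta\operatorname{diag}(I,0)\preceq\Delta_0\preceq\delta^{-1}I$ for some $\delta>0$. Monotonicity gives

$$(\delta^{-1}I+W_i^{cc})^{-1}\preceq\Gamma_i^{cc}\preceq\big[(\delta I+W_i)^{-1}\big]^{cc}.$$

By the Schur complement formula, $Z_i:=(\Gamma_i^{cc})^{-1}-W_i^{cc}$ lies between $-\delta^{-1}W_i^{cs}W_i^{sc}$ and $\delta^{-1}I$. It is therefore bounded, and inverting $\Delta_i^{cc}$ gives (5). In the special case, $\Gamma_i=\operatorname{diag}((Z+W_i^{cc})^{-1},0)$. ∎

## IV. Analysis of the Evolving Policy

The plan is to rescale each hidden chain by powers of time. Such scalings are familiar for controllability Gramians [8] and for time-varying feedback of integrator chains [9]. The rescaled system is then treated by asymptotic summation in the manner of Levinson's theorem [10].

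### A. A normal form

Write $F_c=\Lambda e^N$. On a chain of length $d$, with coordinates indexed $0,\dots,d-1$, the matrix $\Lambda$ is a unimodular scalar and $N$ is the shift $(Nx)_j=x_{j+1}$. On this chain, let

$$D=\operatorname{diag}(d-1,\dots,1,0),\qquad \mathbf e=(0,\dots,0,1)^T,\qquad \Pi=\mathbf e\mathbf e^T,$$

$$H_d=\int_0^\nu e^{-tN}\Pi e^{-tN^T}dt\succ0,\qquad L_d=N-D-\Pi H_d^{-1}.$$

The letters $N,D,\Pi,H,L$ also denote the direct sums over all chains.

The Jordan coordinates can be chosen so that

$$\Pi G_{cc}\Pi\ \text{ agrees with }\ \Pi\ \text{ in all entries joining chains with equal eigenvalues.} \tag{7}$$

To see this, note that the last coordinate of a chain is a left eigenvector $\ell$ of $F$. By Assumption 1, the form $\ell G\ell^*$ is positive definite on each left eigenspace with unimodular eigenvalue. Choose an orthonormal basis of this eigenspace adapted to its nested intersections with the row spaces of $N,N^2,\dots$. Any adapted basis extends to Jordan chains, which gives (7).

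**Lemma 3.** There is a constant matrix $X$, equal to zero if $\Lambda=I$, such that for large $k$ the substitution

$$x_k^c=k^Dy_k,\qquad y_k=(I+X/k)z_k^c,\qquad x_k^s=kz_k^s$$

turns (3) into

$$z_{k+1}=(T_k+E_k)z_k,\qquad T_k=\operatorname{diag}\Big(\Lambda\big(1+\tfrac1k\big)^{L},\ \tfrac{k}{k+1}F_s\Big),\qquad E_k=O(k^{-2}). \tag{8}$$

*Proof:* Exponentially small terms remain so under the substitution and are omitted. Write $i=i(k)$ and $S_i=Y_i+G_{cc}$. Lemma 2 and the matrix inversion lemma give

$$x_{k+1}^c=(I-G_{cc}S_i^{-1})F_cx_k^c,\qquad x_{k+1}^s=F_sx_k^s-G_{sc}S_i^{-1}F_cx_k^c.$$

Set $\hat G_k=k^{-D}G_{cc}k^{-D}$ and $\hat H_k=k^{-1}k^{-D}S_ik^{-D}$. Since $k^{-D}Nk^D=N/k$,

$$y_{k+1}=\big(1+\tfrac1k\big)^{-D}\big(I-\tfrac1k\hat G_k\hat H_k^{-1}\big)e^{N/k}\Lambda y_k, \tag{9}$$

where

$$\begin{aligned}\hat H_k={}&\frac1k\sum_{j=0}^i\Lambda^{-j}e^{-jN/k}\hat G_ke^{-jN^T/k}\Lambda^j\\&+\frac1k\Lambda^{-i}e^{-iN/k}k^{-D}Z_ik^{-D}e^{-iN^T/k}\Lambda^i.\end{aligned} \tag{10}$$

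Here $\hat G_k=\Pi G_{cc}\Pi+O(1/k)$, and the second line of (10) is $O(1/k)$. In the first line, entries joining different eigenvalues are $O(1/k)$ by summation by parts. The other entries are Riemann sums. By (7), $\hat H_k=H+O(1/k)$.

Therefore

$$y_{k+1}=\big(I+C/k+O(k^{-2})\big)\Lambda y_k,\qquad C=N-D-\Pi G_{cc}\Pi H^{-1}.$$

The matrix $C-L$ has nonzero entries only between different eigenvalues. So $X\Lambda-\Lambda X=(C-L)\Lambda$ has a solution, and this $X$ gives the first block row of (8).

Finally, $G_{sc}S_i^{-1}F_ck^D=k^{-1}G_{sc}k^{-D}\hat H_k^{-1}\Lambda e^{N/k}=O(1/k)$. Dividing the equation for $x^s_{k+1}$ by $k+1$ gives the second block row. ∎

The spectrum of $L_d$ can be found in closed form. Let $s^{\underline j}=s(s-1)\cdots(s-j+1)$, and let $[t^d]$ denote the coefficient of $t^d$. Define

$$p_d(s)=d!\,[t^d]\frac{(1+t)^s}{(1-Mt)^d}=\sum_{j=0}^d\binom dj\frac{(2d-1-j)!}{(d-1)!}M^{d-j}s^{\underline j}, \tag{11}$$

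and let $\alpha_d$ be the largest real part of a zero of $p_d$. For example,

$$p_1(s)=s+M,\qquad p_2(s)=s^2+(4M-1)s+6M^2. \tag{12}$$

**Lemma 4.** The eigenvalues of $L_d$ are the numbers $s-d+1$ with $p_d(s)=0$. The corresponding eigenvector is $\eta=(s^{\underline j})_{j=0}^{d-1}$. The functional $\tau_d(y)=\mathbf e^Te^{-\nu N^T}H_d^{-1}y$ is nonzero at $\mathbf e$ and at every such $\eta$.

*Proof:* The input $v(t)=-\mathbf e^Te^{-tN^T}H_d^{-1}y$ is a polynomial of degree less than $d$. It steers $\phi^{(d)}=v$ from the data $\phi^{(j)}(0)=y_j$ to the origin at time $\nu$. Thus

$$\phi(t)=(1-Mt)^dq(t),\qquad\deg q<d,$$

and $\tau_d(y)=-v(\nu)$ is a nonzero multiple of $q(\nu)$. For $y=\mathbf e$ one has $q=t^{d-1}/(d-1)!$, so $\tau_d(\mathbf e)\neq0$.

The first $d-1$ rows of $L_dy=(s-d+1)y$ read $y_{j+1}=(s-j)y_j$. Hence $y=\eta$ up to scale, and $\phi=(1+t)^s+O(t^d)$. Equivalently, $q$ is the Taylor polynomial of degree $d-1$ of $h(t)=(1+t)^s(1-Mt)^{-d}$. The last row reads $\phi^{(d)}(0)=s^{\underline d}$. This says $\phi=(1+t)^s+O(t^{d+1})$, which is equivalent to $[t^d]h=0$.

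For such an $s$, expand $g=h/(1-Mt)=\sum_jg_jt^j$. Then $g_{d-1}=M^{d-1}q(\nu)$ and $g_d=Mg_{d-1}$. Logarithmic differentiation of $g$ gives

$$(j+1)g_{j+1}=\big(s+(d+1)M+(M-1)j\big)g_j+M(j+d-s)g_{j-1}.$$

By (11), $p_d$ is positive at the positive integers, so $j+d-s\ne0$. If $q(\nu)=0$, then $g_d=g_{d-1}=0$, and the recurrence run downward gives $g_0=0$. This contradicts $g_0=1$. ∎

### B. The growth exponent

Lemmas 3 and 4 suggest that a chain of length $d$ behaves like $k^{\alpha_d}$. However, chains of different lengths are scaled differently, so the small term $E_k$ cannot be ignored. A short chain that decays can drive a long chain that grows. With $\bar d=\max\mathcal D$, the exponent that accounts for this is

$$\alpha^*=\max_{d\in\mathcal D}\Big(\alpha_d+\max\{0,\ \bar d-d-1\}\Big). \tag{13}$$

**Theorem 1.** Consider a problem with $\mathcal D\ne\emptyset$ and a schedule with dwell time $M>0$.

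a) For every admissible initial gain and every $\varepsilon>0$, all trajectories of (3) are $O(k^{\alpha^*+\varepsilon})$.

b) For every admissible initial gain and every $d\in\mathcal D$, some trajectory is not $o(k^{\alpha_d})$.

c) If $1$ is the only hidden eigenvalue, then for some admissible initial gain, some trajectory is not $o(k^{\alpha^*})$. If also $\mathcal H=\mathbb R^n$, this holds for almost every admissible initial gain.

*Proof:* Let $\sigma_d=\alpha_d-d+1$, the spectral abscissa of $L_d$, and let $\sigma^*=\max_{d\in\mathcal D}\sigma_d$. Then

$$\alpha^*=\max\Big\{\max_{d\in\mathcal D}\alpha_d,\ \sigma^*+\bar d-2\Big\}. \tag{14}$$

The transition matrix of $T_k$ is

$$\Psi(k,j)=\operatorname{diag}\big(\Lambda^{k-j}(k/j)^L,\ (j/k)F_s^{k-j}\big).$$

For the lower bounds it suffices to construct complex trajectories, since their real and imaginary parts are trajectories too.

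*Part a).* For $\beta>\sigma^*$ and $k\geq j$, one has $\Psi(k,j)=O((k/j)^\beta)$. Since $\sum_k\|E_k\|<\infty$, variation of constants and Gronwall's inequality give $z_k=O(k^\beta)$.

Now treat $E_kz_k=O(k^{\beta-2})$ as an input to each diagonal block of $T_k$. On a chain of length $d$, variation of constants gives the bound $O(k^{\beta'})$ for every $\beta'>\max\{\sigma_d,\beta-1\}$. The same bound holds for that part of $y_k$, because $y_k-z_k^c=O(k^{\beta-1})$. Passing to $x_k^c$ costs at most a factor $k^{d-1}$. Also $z_k^s=O(k^{\beta-2})$, so $x_k^s=O(k^{\beta-1})$. Letting $\beta$ approach $\sigma^*$ and using (14) proves the claim.

*Part b).* Take a chain $b$ of length $d$ with eigenvalue $\lambda$. Let $(\sigma,\eta)$ be an eigenpair of $L_d$ with $\operatorname{Re}\sigma=\sigma_d$, and extend $\eta$ by zero outside the chain. Then $z_k^0=\lambda^kk^\sigma\eta$ solves $z_{k+1}=T_kz_k$.

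Choose $\beta\in(\sigma_d-1,\sigma_d)$ that is not the real part of an eigenvalue of $L$. Let $\mathcal P_+$ be the spectral projection of $L$ for real parts above $\beta$, extended by zero on $z^s$, and let $\mathcal P_-=I-\mathcal P_+$. For $k\ge k_0$, consider

$$w_k=\sum_{k_0\le j<k}\Psi(k,j+1)\mathcal P_-E_j(z_j^0+w_j)-\sum_{j\ge k}\Psi(k,j+1)\mathcal P_+E_j(z_j^0+w_j).$$

The second sum involves only the invertible first block of $\Psi$.

For some $\delta>0$, the two kernels are $O((k/j)^{\beta-\delta})$ and $O((k/j)^{\beta+\delta})$, respectively. So the sums map inputs of size $j^{\beta-1}$ to outputs of size $O(k^\beta)$, uniformly in $k_0$. Moreover, $E_jz_j^0=O(j^{\beta-1})$. The right side therefore acts on sequences with finite norm $\sup_kk^{-\beta}|w_k|$, with Lipschitz constant $O(1/k_0)$.

For large $k_0$ it has a fixed point, which gives a solution of (8) with

$$z_k=\lambda^kk^\sigma\eta+o(k^{\sigma_d}). \tag{15}$$

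Since $\eta_0=1$, the first coordinate of chain $b$ in $x_k$ has modulus $k^{\alpha_d}(1+o(1))$.

*Part c).* By part b), we may assume $\alpha^*>\max_{d\in\mathcal D}\alpha_d$. Then (14) gives

$$\alpha^*=\sigma^*+\bar d-2,\qquad \sigma_{\bar d}<\sigma^*-1. \tag{16}$$

Let $a$ be a chain of length $\bar d$, and let $b\neq a$ be a chain whose length $d$ has $\sigma_d=\sigma^*$. Since $\Lambda=I$, the coordinates can be taken real. Rescale the input so that $\bar R=I$. By (7), the rows $B_a,B_b$ of $B$ at the ends of these two chains are orthonormal.

Use initial gains $K_{-1}=K_\infty+[K_c\ \ 0]$ with $F_c-B_cK_c$ stable. They are admissible. By (6), $\Delta_0=\operatorname{diag}(Z^{-1},0)$ for some $Z\succ0$, so $x^c$ obeys (9) exactly. Let $Z_{ab}$ be the entry of $Z$ joining the ends of chains $a$ and $b$.

The first step is to show that $Z_{ab}$ is not constant. Fix distinct numbers $\theta_j\in(0,1)$, $j=1,\dots,\dim\mathcal H$. For vectors $c_j\in\mathbb R^m$, let $\Xi$ have columns $\xi_j=(\theta_jI-F_c)^{-1}B_cc_j$. The pair $(F_c,B_c)$ is controllable by Assumption 1. By pole placement, $\Xi$ is invertible for one choice of the $c_j$, and hence for a dense set of choices.

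For these choices, $K_c\xi_j=-c_j$ defines a gain with closed-loop eigenpairs $(\theta_j,\xi_j)$. Equation (6) gives $\Xi^TZ^{-1}\Xi=\Sigma$, where $\Sigma_{jl}=c_j^Tc_l/(1-\theta_j\theta_l)$. Thus

$$Z_{ab}=\sum_{j,l}\frac{B_ac_j}{1-\theta_j}\,(\Sigma^{-1})_{jl}\,\frac{B_bc_l}{1-\theta_l}.$$

The matrix $\Sigma$ is the Gram matrix of the sequences $(\theta_j^kc_j)_{k\geq0}$. It is positive definite whenever all $c_j\ne0$, so the right side is continuous there. It is positive when all $c_j=(B_a+B_b)^T$, and negative when all $c_j=(B_a-B_b)^T$. By density, $Z_{ab}$ takes both signs.

The second step is to compare any two gains of the form $K_\infty+[K_c\ \ 0]$ whose matrices $Z,\tilde Z$ satisfy $Z_{ab}\ne\tilde Z_{ab}$. Restrict (8) to $z^c=y$. By (9) and (10),

$$E_k-\tilde E_k=k^{-2}\Theta+O(k^{-3}),\qquad \Theta=\Pi H^{-1}e^{-\nu N}\Pi(Z-\tilde Z)\Pi e^{-\nu N^T}H^{-1}.$$

Let $y_k,\tilde y_k$ be solutions of the form (15) for the two gains, with the same eigenpair $(\sigma,\eta)$ on chain $b$. The part of $\Theta\eta$ on chain $a$ is

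$$f=(Z_{ab}-\tilde Z_{ab})\,\tau_{\bar d}(\mathbf e)\,\tau_d(\eta)\,\mathbf e,$$

which is nonzero by Lemma 4.

Let $\omega_k$ be the part of $k^{1-\sigma}(y_k-\tilde y_k)$ on chain $a$. Subtract the two recursions and use $\tilde E_k(y_k-\tilde y_k)=o(k^{\sigma^*-2})$. This gives

$$\omega_{k+1}=\big(1+\tfrac1k\big)^{\Omega}\omega_k+\frac{f+o(1)}k,\qquad \Omega=L_{\bar d}+(1-\sigma)I.$$

By (16), $\Omega$ is Hurwitz, so variation of constants gives $\omega_k\to-\Omega^{-1}f$. The first coordinate of this limit is nonzero. Otherwise the first $\bar d-1$ rows of $\Omega\omega=-f$, which are homogeneous, would force $\omega=0$.

Consequently, the first coordinate of chain $a$ in $x_k-\tilde x_k$ is asymptotic to a nonzero multiple of $k^{\sigma+\bar d-2}$. At least one of the two trajectories is not $o(k^{\alpha^*})$.

The conclusion can thus fail for at most one value of $Z_{ab}$. If $\mathcal H=\mathbb R^n$, every admissible gain has the form used above. Then $Z_{ab}$ is a nonconstant rational function of the gain, and its level sets have measure zero. ∎

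In particular, when $1$ is the only hidden eigenvalue, the evolving policy is stabilizing for all admissible initial gains if and only if $\alpha^*<0$. This condition involves only $\mathcal D$ and $M$.

## V. Analysis of the Dwell Time

It remains to locate the zeros of $p_d$. By (11), $p_d$ is the monic multiple of ${}_2F_1(-d,-s;1-2d;-1/M)$. This is the Krawtchouk polynomial of degree $d$ with size parameter $2d-1$ and probability parameter $-M$.

The three-term recurrence and the difference equation of these polynomials [11, Sec. 9.11] are rational identities in the probability parameter, so they remain valid here. The recurrence says that $p_d(s)=\det(sI-J)$, where $J$ is the tridiagonal matrix, indexed by $0,\dots,d-1$, with

$$\begin{gathered}J_{rr}=a_r=d-1-M-(2M+1)r,\\ J_{r-1,r}=-J_{r,r-1}=b_r=\sqrt{M(M+1)(d^2-r^2)}.\end{gathered} \tag{17}$$

For $M=1$, the difference equation is

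$$(2d-1-s)p_d(s+1)+(3s-3d+1)p_d(s)-2s\,p_d(s-1)=0. \tag{18}$$

### A. The least safe dwell time

**Lemma 5.** For all $d$ and $M>0$, $\alpha_d\le d-1-M$. If $d\ge3$ and $M\ge1$, then $\alpha_d<d-2-M$.

*Proof:* Let $Jv=sv$ with $|v|=1$, and put $\mu=\sum_rr|v_r|^2$. The off-diagonal part of $J$ is skew-symmetric, so

$$\operatorname{Re}s=a_0-(2M+1)\mu.$$

This proves the first claim. For the second, it suffices to show $\mu>1/3$.

Suppose $\mu\le1/3$. Then $|v_0|^2\ge2/3$ and $|v_1|^2+2|v_2|^2\le1/3$. The first row of $Jv=sv$ gives $|s-a_0|^2\le b_1^2/2$. For $d\ge3$ and $M\ge1$, one has $(2M+1)^2\le9b_1^2/16$. Since $\operatorname{Re}(s-a_0)\le0$,

$$|s-a_1|^2\le|s-a_0|^2+(2M+1)^2\le\tfrac{17}{16}b_1^2.$$

The second row and $b_2\le b_1$ give $|v_0|\le\sqrt{17/16}\,|v_1|+|v_2|$. By the Cauchy–Schwarz inequality,

$$|v_0|^2\le\big(\tfrac{17}{16}+\tfrac12\big)\cdot\tfrac13<\tfrac23,$$

a contradiction. ∎

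**Theorem 2.**

a) Let each policy be held for a positive integer number $M$ of steps. The evolving policy is stabilizing for every problem with $n$ states and every admissible initial gain if and only if $M\ge n-2$.

b) Let the dwell time be any real $M>0$. The evolving policy is stabilizing for every problem whose hidden chains have length at most $d$, and every admissible initial gain, if and only if $M>M_d$, where

$$M_1=0,\qquad M_2=\tfrac14,\qquad M_d=d-2\quad(d\ge3).$$

In both parts the number of inputs is unrestricted, and two inputs suffice for the counterexamples.

*Proof:* By Lemma 5, $\sigma^*\le-M$. So (14) gives

$$\alpha^*\le\max\Big\{\max_{d'\in\mathcal D}\alpha_{d'},\ \bar d-2-M\Big\}. \tag{19}$$

By (12), $\alpha_1<0$ always, and $\alpha_2<0$ exactly when $M>1/4$. By Lemma 5, $\alpha_{d'}<0$ when $d'\ge3$ and $M\ge d'-2$. These facts, (19) and Theorem 1a) prove sufficiency in b).

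In a), the condition $M\ge n-2$ makes $\alpha_{d'}$ negative for every $d'\le n$. If there is only one hidden chain, then $\alpha^*=\alpha_{\bar d}<0$. Otherwise $\bar d\le n-1$, and the right side of (19) is negative.

For necessity, let $d\ge3$ and take

$$A=\operatorname{diag}(e^N,1),\qquad B=\operatorname{diag}(\mathbf e,1),\qquad Q=0,\qquad R=I, \tag{20}$$

with $N$ of size $d$. This plant is controllable, has $d+1$ states, and has $\mathcal D=\{1,d\}$. Thus $\alpha^*\ge\alpha_1+d-2=d-2-M$. If $M\le d-2$, Theorem 1c) gives a trajectory that does not tend to zero. This proves necessity in b) for $d\geq3$, and in a) with $d=n-1$.

For $d=2$ and $M\le1/4$, apply Theorem 1b) to a single hidden chain of length two. ∎

Theorem 2 contrasts with [2, Theorem 3], where positive definiteness of the utility makes the dwell times irrelevant to convergence. Here, by (12), a hidden double integrator with five iterations per step has exponent $\alpha_2=1/10$.

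### B. One iteration per step

The scheme of [1] requires finer information about the zeros. The next proof contains finitely many explicit numerical checks. Theorems 1 and 2 do not depend on them.

**Lemma 6.** For $M=1$,

$$\alpha_1=-1,\qquad \alpha_2=\alpha_3=-\tfrac32,\qquad \alpha_4<-1,\qquad \alpha_5<0,\qquad\alpha_6<0,$$

and $\alpha_d>0$ for every $d\ge7$.

*Proof:* The lengths are divided into three ranges.

*Lengths $d\le7$.* From (11), $p_1=s+1$, $p_2=s^2+3s+6$, and

$$\begin{aligned}
p_3&=(s+3)(s^2+3s+20),\\
p_4(s-1)&=s^4+6s^3+59s^2+246s+528,\\
p_5&=s^5+15s^4+185s^3+1425s^2+6774s+15120,\\
p_6&=s^6+21s^5+355s^4+3975s^3+30604s^2+146484s+332640,\\
p_7&=(s+7)(s^6+21s^5+469s^4+6027s^3+60130s^2+361032s+1235520).
\end{aligned}$$

Routh's test shows that $p_4(s-1)$, $p_5$ and $p_6$ are Hurwitz. For the sextic factor of $p_7$, the first column of the Routh array has signs $+,+,+,+,+,-,+$. So $\alpha_7>0$.

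For the other ranges, let $s_j$ be the zeros of $p_d$, and put $\rho_\pm(s)=p_d(s\pm1)/p_d(s)$.

*Lengths $d\ge34$.* Suppose $\alpha_d\le0$. Equation (18) implies

$$\big((2d-1-s)\rho_++2s\rho_-\big)^2=\chi(s)+8s(2d-1-s)(\rho_+\rho_--1), \tag{21}$$

where $\chi(s)=s^2-2(d+1)s+c^2$ and $c=3d-1$. We will find a disk in which the right side has exactly one zero, counted with multiplicity. This is impossible for the square of an analytic function.

Let $s_0$ be the zero of $\chi$ with real part $d+1$ and imaginary part $Y=\sqrt{8d(d-1)}$. Then

$$|s_0|=c,\qquad|2d-1-s_0|=c-1,\qquad0.93c\le Y\le\sqrt{8/9}\,c.$$

Put $u_j=(\operatorname{Im}s_j)^2/c^2$. Schur's inequality bounds $\sum_j(\operatorname{Im}s_j)^2$ by the squared Frobenius norm of the skew-symmetric part of $J$. Hence

$$\sum_ju_j\le\frac{2d(d-1)(4d+1)}{3c^2}\le\frac{8d}{27}.$$

Since $\operatorname{Re}s_j\le0$, we have $|s_0-s_j|^2\ge c^2(1+u_j)-2Y\operatorname{Im}s_j$. Averaging over conjugate zeros gives

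$$\sum_j\frac1{|s_0-s_j|^{2}}\le\frac1{c^2}\sum_j\frac{1+u_j}{1-\frac{14}9u_j+u_j^2}\le\frac1{c^2}\sum_j(1+5u_j)\le\frac{67d}{27c^2}.$$

The middle inequality holds because $45u^2-61u+22>0$ for all real $u$.

On the disk $|s-s_0|\le c/10$, one has $|s-s_j|\ge0.7|s_0-s_j|$. So $\rho_\pm$ are analytic there, and $\sum_j|s-s_j|^{-2}<0.017$ for $d\ge34$. As $\rho_+\rho_-=\prod_j(1-(s-s_j)^{-2})$, it follows that $|\rho_+\rho_--1|<0.0172$.

On the boundary circle, the last term of (21) therefore has modulus at most $8(1.1c)^2(0.0172)<0.167c^2$. On the other hand,

$$|\chi(s)|\ge\frac c{10}\Big(2Y-\frac c{10}\Big)\ge0.176c^2.$$

Rouché's theorem gives exactly one zero in the disk, which is the required contradiction.

*Lengths $8\le d\le33$.* We first show that

$$\alpha_d>\alpha_{d-1}-2.1\qquad(d\ge12). \tag{22}$$

The generating function in (11) gives

$$3p_d(s)-p_d(s+1)-2p_d(s-1)=d\,p_{d-1}(s-1).$$

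Let $s-1$ be a rightmost zero of $p_{d-1}$, and put $\kappa=\operatorname{Re}s-\alpha_d$. The claim is $\kappa<3.1$, so assume $\kappa>1$. At this $s$, the last identity gives $\rho_++2\rho_-=3$. Together with (18), this yields

$$\rho_+=\frac{3d-1}{2d-1},\qquad\rho_-=\frac{3d-2}{2(2d-1)}.$$

For each zero, put $\kappa_j=\operatorname{Re}(s-s_j)\ge\kappa$. The numbers $|s-1-s_j|^2$, $|s-s_j|^2$ and $|s+1-s_j|^2$ have successive differences $2\kappa_j-1$ and $2\kappa_j+1$. Concavity of the logarithm therefore gives

$$\ln\frac{|s+1-s_j|}{|s-s_j|}\le\frac{2\kappa+1}{2\kappa-1}\ln\frac{|s-s_j|}{|s-1-s_j|}.$$

Summing over $j$ yields $2\kappa\ln(\rho_+\rho_-)\le\ln(\rho_+/\rho_-)$. For $d\ge12$, one has $\rho_+\rho_-\ge595/529$ and $\rho_+/\rho_-\le35/17$. So $\kappa<3.08$, which proves (22).

Next, if $|p_d(s-1)|>|p_d(s)|$, then some zero is closer to $s$ than to $s-1$. Hence $\alpha_d>\operatorname{Re}s-\frac12$. Evaluation gives $|p_d(s-1)|>3|p_d(s)|$ at each of the following points.

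| $d$ | 8 | 9 | 10 | 11 | 13 | 15 | 18 | 22 | 27 |
|---|---|---|---|---|---|---|---|---|---|
| $\operatorname{Re}s$ | 0.6 | 1.2 | 1.8 | 2.6 | 3.8 | 5.2 | 7.4 | 10.5 | 14.5 |
| $\operatorname{Im}s$ | 16.8 | 19.4 | 22 | 24.7 | 30 | 35.3 | 43.4 | 54.2 | 67.9 |
| Lengths covered | 8 | 9 | 10 | 11–12 | 13–14 | 15–17 | 18–21 | 22–26 | 27–33 |

The last row follows from (22) and completes the range. ∎

**Theorem 3.** Let $M=1$.

a) If $\mathcal D$ is contained in one of

$$\{1,2\},\qquad\{2,3,4\},\qquad\{3,4,5\},\qquad\{4,5,6\},$$

then the evolving policy is stabilizing for every admissible initial gain.

b) If $\mathcal D$ is contained in none of these sets and $1$ is the only hidden eigenvalue, then the evolving policy fails to be stabilizing for some admissible initial gain.

c) If some hidden chain has length at least seven, then (3) has an unbounded trajectory for every admissible initial gain.

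*Proof:* The case $\mathcal D=\emptyset$ was settled after Lemma 1. Otherwise, by (13) and Lemma 6, $\alpha^*<0$ if and only if $\bar d\le6$ and $\bar d<d+1-\alpha_d$ for every $d\in\mathcal D$.

For $d=1,2,3$, the last condition means $\bar d\le2$, $\bar d\le4$ and $\bar d\le5$, respectively. For $d=4,5,6$, it follows from $\bar d\le6$. These restrictions give the four sets. Parts a), b) and c) now follow from Theorem 1a), 1c) and 1b), respectively. ∎

The instability also has a consequence for problems that satisfy the assumptions of [1].

**Corollary 1.** There are a plant with five states, an admissible initial gain and an initial state with the following property. For $Q=\varepsilon I$, $R=I$ and $i(k)=k$, one has $\sup_k|x_k|\to\infty$ as $\varepsilon\downarrow0$, while $P_0$ tends to a positive definite matrix.

*Proof:* Take (20) with $d=4$, so that $\alpha^*\ge1$. By Theorem 1c) and the invertibility of $A$, some admissible gain and some initial state give an unbounded trajectory at $\varepsilon=0$. Fix both. Each $x_k$ is continuous in $\varepsilon$, which gives the first claim. The matrix $P_0$ is also continuous in $\varepsilon$. At $\varepsilon=0$, (6) and $\mathcal S=\{0\}$ give $P_0\succeq\Delta_0\succ0$. ∎

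Thus uniform quadratic upper and lower bounds on $V^0$ do not determine how large a training domain the evolving policy needs. Further information, such as the optimal value function used in [1, Theorem 5], is necessary.

## VI. Conclusions

In linear-quadratic problems, the fixed policies of stabilizing VI need no detectability, but the evolving policy can fail without it. Slower learning restores the guarantee, and the least integer dwell time that does so for all problems with $n$ states is $\max\{1,n-2\}$. Two mechanisms cause failure. A long hidden chain can be unstable by itself, and a short hidden chain can drive a longer one through a coupling left by the initial policy.

For an individual problem with a hidden eigenvalue other than $1$, Theorem 1 only places the growth exponent between $\max_{d\in\mathcal D}\alpha_d$ and $\alpha^*$. The two agree when the chain lengths differ by at most one. The remaining cases are left open, as are nonlinear plants and approximation errors.
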